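# THE SPEED OF LEARNING A MANY-TO-ONE MAP FROM SETS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how fast a map between finite sets can be learnt from random sets and their images. Grenander (1981) solved the problem for one fixed bijection, as the sample size tends to infinity.

For sets whose elements occur independently we shall remove both restrictions. The probability of incomplete learning will be given by an explicit formula, with an error bound that is uniform over all maps and all frequencies.

A polynomial time algorithm will be seen to attain this probability. For sparse sets it finishes, with high probability, at the first observation that determines the map.

For equal frequencies we also find the mean learning time of every map within a factor five. For uniformly distributed sets we find the sharp constant for $k$-to-one maps with large $k$.

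## 2. The problem and its history

**2.1.** How many examples are needed to learn a lexicon if no example says which word carries which meaning? Let $X=\{1,\dots,n\}$ be a set of *items*, $Y=\{1,\dots,m\}$, $m\ge2$, a set of *labels*, and $\alpha:X\to Y$ a surjection. The learner sees the pairs $[x(t),\alpha x(t)]$, $t=1,\dots,N$, where the *observations* $x(t)\subseteq X$ are i.i.d. with law $P$.

The *learning time* $T$ is the first $N$ at which $\alpha$ is the only map $X\to Y$ that fits the data.

**2.2.1.** Suppose that $\alpha$ is known to be bijective and that $P$ has full support. Grenander (1981, Section 9.8, Theorem 2) proved that the probability of incomplete learning is asymptotic to $\nu\mu^N$. Here $\mu$ is the largest probability that two items are both present or both absent, and $\nu$ counts the pairs attaining it. For uniform $P$ the learning time is about $2\log_2n$, a fact going back to Rényi (1961).

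For non-injective maps Grenander gives only a bound for a random algorithm of S. Geman. Its time scale is $(m-1)2^{k_1+1}$, where $k_1$ is the size of the largest fibre. He also expresses the belief that his intersection algorithm remains reasonably efficient.

**2.2.2.** The bijective problem has returned, with sets of fixed size, as the labeled coupon collector problem of Tan et al. (2025). Barak-Pelleg and Berend (2025) found the asymptotic mean learning time for sets of size two, and Tan et al. (2026) the least possible number of sets.

Reisenauer, Smith and Blythe (2013) obtained product formulas in a model of word learning. There the contexts of different words are independent, and words interact only through an injectivity constraint.

**2.2.3.** When multiplicities are observed one gets the pooled data problem; see El Alaoui et al. (2016) and Scarlett and Cevher (2017). With two labels, one of them always present, one gets group testing. In that setting Aldridge, Baldassini and Johnson (2014) showed that their definite defectives algorithm has essentially the best rate for Bernoulli designs when there are at least $\sqrt n$ defectives.

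We know of no earlier determination of the learning time for general many-to-one maps observed through sets.

**2.3.** Our main result is Theorem 1 in Section 5. In its simplest form it reads

$$P(T>N)=\Big[1-\prod_i(1-\varphi_i)\Big]\Big[1+O\Big(\frac{\ln(nN)}{(Nu_2)^{1/4}}\Big)\Big].$$

The $\varphi_i$ are explicit, and $u_2$ is the *second* smallest probability that a label is absent.

## 3. Moves and elimination

**3.1.** From now on item $i$ occurs with probability $p_i=1-q_i\in(0,1)$, independently of the others. Write $S_y=\alpha^{-1}(y)$ and

$$u_y=\prod_{i\in S_y}q_i,\qquad v_y=1-u_y,\qquad u_i'=u_{\alpha(i)}/q_i,\qquad v_i'=1-u_i'.$$

For the analysis, number the labels so that $u_1\le\dots\le u_m$.

**3.2.** The *move* $(i,y)$, $y\ne\alpha(i)$, is the map that sends $i$ to $y$ and otherwise agrees with $\alpha$. A set $x$ *excludes* $(i,y)$ if $i\in x$ and $x\cap S_y=\emptyset$. It is *private* for $i$ if $x\cap S_{\alpha(i)}=\{i\}$.

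The move gives the wrong image of $x$ exactly in these two cases, and we then say that $x$ *refutes* it. The family $R_{iy}$ of such sets has probability

$$r_{iy}=p_i(1-v_i'v_y),\qquad p_iu_2\le p_i\max(u_i',u_y)\le r_{iy}\le p_i(u_i'+u_y).\tag{3.1}$$

Put $r=\min r_{iy}$. We shall often use that $R_{iy}$ is *closed under deleting items other than $i$*.

**3.3.** An item is *loose* at time $N$ if one of its moves is still unrefuted. Let $D_i\sim\mathrm{Bin}(N,p_i)$ count the occurrences of $i$. Since the fibres are independent, $i$ is loose with probability

$$\varphi_i(N)=E\Big[(v_i')^{D_i}\Big(1-\prod_{y\ne\alpha(i)}(1-v_y^{D_i})\Big)\Big],\tag{3.2}$$

where $0^0=1$. Omitting the argument $N$, put

$$\Lambda=\sum_i\varphi_i,\qquad \Phi=1-\prod_i(1-\varphi_i).$$

Then

$$\Phi\ge\tfrac12\min(1,\Lambda),\qquad \Phi\ge(1-r)^N.\tag{3.3}$$

**3.4.** The *elimination algorithm* needs no knowledge of $P$ or of the fibre sizes.

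1. Give item $i$ the list of all labels that belong to $\alpha x(t)$ whenever $i\in x(t)$.
2. If $y\in\alpha x(t)$ and only one $i\in x(t)$ has $y$ on its list, reduce that list to $\{y\}$. Repeat until nothing changes.

Step 1 is the part of Grenander's intersection algorithm that is valid without injectivity. Step 2 iterates a rule found in Siskind (1996) and in the definite defectives algorithm. With a counter for each $(t,y)$ the work is $O(Nnm)$.

The list of $i$ always contains $\alpha(i)$. We call $i$ *unresolved* if its final list contains another label. Let $T^*$ be the first time with no unresolved item, and $T_0$ the first with no loose item. Then

$$T_0\le T\le T^*.$$

**3.5.** Let $F_y$ be the set of items $j$ such that $\alpha(j)<y$ and no observation excludes $(j,y)$. Call $i$ *blocked* if some move of $i$ has not been excluded and every observation private for $i$ meets $F_{\alpha(i)}$.

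**Lemma 1.** *If some item is unresolved, then some item is blocked. If in addition no item is loose, then for each unresolved $i$ there is an unresolved $j$, in another fibre, with $\alpha(i)$ on its list.*

Proof: Let $i$ be unresolved and $y=\alpha(i)$. Some move of $i$ has not been excluded. Since Step 2 has stopped, any observation private for $i$ contains a $j\ne i$ with $y$ on its list. This $j$ lies outside $S_y$, so it is unresolved.

If $i$ is not loose, a private observation must exist, which gives the second claim. If $i$ is chosen with $y$ maximal, every such $j$ lies in $F_y$, which gives the first. Q.E.D.

## 4. Four estimates

**4.1.** Fix $a\ge1$ and put

$$L=\ln(nN),\qquad K=Nu_2,\qquad \delta=L^2/\sqrt K,\qquad h=\ln(1/\delta),$$
$$\lambda=2(a+2)L,\qquad p_*=\lambda/K,\qquad \kappa=(nN)^{-a}.$$

In Lemmas 2–4 we assume that $\delta$ is below a small constant depending only on $a$. The letter $C$ denotes constants depending only on $a$. Since $N\ge K$, we then have $L\ge4$, and $\lambda^3/K\le C\delta^2$ is small. Also $n^2e^{-\lambda/2}\le\kappa\le\delta^2$.

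A move is *slow* if $r_{iy}\le\lambda/N$. By (3.1) an item with a slow move has $p_i\le p_*$. Let $E_i$ be the event that some slow move of $i$ is unrefuted. Let $\psi_i(M)$ be its probability for $M$ observations, and $\psi_i=\psi_i(N)$. With $\gamma=(1-\lambda/N)^{-1}\le2$ we have

$$0\le\varphi_i-\psi_i\le me^{-\lambda},\qquad \psi_i(M-1)\le\gamma\psi_i(M).\tag{4.1}$$

The second inequality holds because an unrefuted slow move survives one more observation with probability at least $1/\gamma$.

**4.2.** We first show that items are loose almost independently. The coupling is of the kind used in the Stein–Chen method; see Barbour, Holst and Janson (1992).

**Lemma 2.** *For every $J\subseteq X$,*

$$\Big|P(\text{no item of }J\text{ is loose})-\prod_{j\in J}(1-\varphi_j)\Big|\le C\delta^2\Big(\sum_{j\in J}\varphi_j\Big)^2+2\kappa.$$

Proof: Fix an item $i$ with a slow move, and let $I=\{t:i\in x(t)\}$. Define a second sample as follows. For $t\in I$ draw $x'(t)$ afresh from $P$. For $t\notin I$ obtain $x'(t)$ by adding $i$ to $x(t)$ with probability $p_i$.

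The pairs $[x(t),x'(t)]$ are i.i.d. Given $I$ and the $x(t)$ with $t\in I$, which determine $E_i$, the $x'(t)$ are i.i.d. with law $P$.

For $j\ne i$ let $E_j'$, $A_j$, $B_j$ denote the event $E_j$ evaluated on the samples $(x'(t))_{t\le N}$, $(x(t))_{t\notin I}$, $(x'(t))_{t\notin I}$ respectively. Then $E_j\subseteq A_j\subseteq B_j$ and $E_j'\subseteq B_j$. We bound the three differences on $E_i$.

(a) The probability $P(E_i\mid D_i)$ is non-increasing in $D_i$. Hence (4.1) and Chebyshev's correlation inequality give

$$P(E_i\cap B_j)=E[1_{E_i}\psi_j(N-D_i)]\le\psi_i\psi_jE\gamma^{D_i}\le\psi_i\psi_je^{2\lambda p_*}.$$

As $P(E_i\cap E_j')=\psi_i\psi_j$, we get $P(E_i\cap B_j\setminus E_j')\le C\lambda p_*\psi_i\psi_j$. The same calculation shows that, for $N-1$ pairs, $E_i\cap B_j$ has a probability $Q\le C\psi_i\psi_j$.

(b) On $E_i\cap A_j\setminus E_j$, take the first slow move $(j,y)$ that survives the observations not containing $i$. It is refuted by some $x(t)$ with $t\in I$. The other $N-1$ pairs satisfy $E_i\cap A_j$ and determine $y$. Given these pairs, $x(t)$ contains $i$ and lies in $R_{jy}$ with probability at most $p_ir_{jy}\le p_*\lambda/N$. Summing over $t$ gives the bound $\lambda p_*Q$.

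(c) On $E_i\cap B_j\setminus A_j$, some slow move $(j,y)$ is refuted by an $x(t)$ but not by $x'(t)=x(t)\cup\{i\}$. This forces $\alpha(i)\in\{\alpha(j),y\}$ and

$$j\in x(t),\qquad x(t)\cap S_{\alpha(i)}\subseteq\{j\}.$$

The displayed event does not depend on $y$. It is contained in $R_{jy}$, so it has probability at most $\lambda/N$ whenever this case can occur. The item $i$ is then added with probability $p_i$, and the other pairs satisfy $E_i\cap B_j$. Again the bound is $\lambda p_*Q$.

Let $G$ be the intersection of the $E_j^c$ over some set of items in $J\setminus\{i\}$. Its counterpart for the second sample has the same probability and is independent of $E_i$. Therefore

$$|P(E_i\cap G)-\psi_iP(G)|\le C\delta^2\psi_i\sum_{j\in J}\psi_j.$$

This is trivially true also when $i$ has no slow move. Adding the items of $J$ one at a time gives the assertion for the $E_j$ and $\psi_j$. By (4.1), returning to loose items and the $\varphi_j$ costs at most $2\kappa$. Q.E.D.

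**4.3.** The set $F_y$ may have many members. What matters is its weight $W_y=\sum_{j\in F_y}p_j$.

**Lemma 3.** *With probability at least $1-2\kappa$, all the $W_y$ are at most*

$$w=C(1+\Lambda)\lambda/\sqrt K.$$

Proof: We have $F_1=\emptyset$. Fix $y\ge2$ and put

$$J=\{j:\alpha(j)<y,\ Np_ju_y\le\lambda\},\qquad f_j=e^{-Np_ju_y}.$$

Then $p_j\le p_*$ on $J$, and $F_y\subseteq J$ except with probability $ne^{-\lambda}$.

Let $Z$ count the observations that miss $S_y$. By Chernoff's bound, $Z\ge Nu_y-\sqrt{2\lambda Nu_y}$ except with probability $e^{-\lambda}$. Condition on all the traces $x(t)\cap S_y$, and suppose that this inequality holds. The items $j\in J$ then belong to $F_y$ independently, with probabilities

$$q_j^Z\le f_j\exp\sqrt{2\lambda^3/K}\le2f_j.$$

Apply Markov's inequality to $\exp(\sum_{j\in F_y\cap J}p_j/p_*)$, using $e^s-1\le2s$ on $[0,1]$. Outside a total probability $(n+2)e^{-\lambda}$ we obtain

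$$W_y\le4\sum_{j\in J}p_jf_j+\lambda p_*.\tag{4.2}$$

It remains to compare $f_j$ with $\varphi_j$. Since $\lambda^2/N$ is small, for $j\in J$ we have

$$(1-s)^N\ge f_j/6\qquad\text{if }0\le s\le p_ju_y+1/N.\tag{4.3}$$

If $u_{\alpha(j)}\le1/N$, then (3.1) allows $s=r_{jy}$, so $f_j\le6\varphi_j$.

Let $J'$ consist of the remaining items of $J$. For $j\in J'$ put $b=\min(v_j',v_y)$ and $\xi=b^{D_j}$. Then

$$p_j(1-b)\le p_ju_y/q_j\le p_ju_y+1/N,$$

so (4.3) gives $f_j\le6E\xi$. There are $y-1$ labels $z\le y$ other than $\alpha(j)$, and each has $v_z\ge b$. Hence (3.2) gives

$$\varphi_j\ge E\big[\xi(1-(1-\xi)^{y-1})\big]\ge\tfrac12E\min\big(\xi,(y-1)\xi^2\big).$$

Split $E\xi$ at $\xi=1/(y-1)$ and apply the Schwarz inequality to the lower part. This yields

$$E\xi\le2\varphi_j+\sqrt{2\varphi_j/(y-1)}.$$

A fibre $S_z$ that meets $J'$ satisfies $\sum_{j\in S_z}p_j\le\ln(1/u_z)\le\ln N$. There are at most $y-1$ such fibres, so $\sum_{J'}p_j^2\le(y-1)p_*\ln N$. The factor $y-1$ cancels in a second use of the Schwarz inequality:

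$$\sum_Jp_jf_j\le12p_*\Lambda+6\sqrt{2\Lambda p_*\ln N}.$$

Insert this in (4.2) and add the exceptional probabilities over $y$. Q.E.D.

**4.4.** We can now show that the algorithm is rarely held up by anything except loose items.

**Lemma 4.** *If $\Lambda\le h$, then*

$$P\big(T^*>\max(N,T_0)\big)\le C\delta(1+\Lambda)\Lambda+3\kappa.$$

Proof: Here $\lambda w\le C\delta(1+\Lambda)\le1/2$. Fix $i$, and put $y=\alpha(i)$ and $\rho=p_iu_i'$. If $i$ is blocked but not loose, it has $\ell\ge1$ private observations. They all meet $F_y$, and $i$ is loose for the other $N-\ell$ observations.

Condition on all traces on $S_y$ and on the observations not containing $i$. This fixes $F_y$. The parts outside $S_y$ of the observations containing $i$ remain independent, with their original law. Each meets $F_y$ with probability at most $W_y$. Thus

$$P(i\text{ blocked, not loose},\ W_y\le w)\le\sum_{\ell\ge1}\binom N\ell(\rho w)^\ell\varphi_i(N-\ell).\tag{4.4}$$

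Now $\varphi_i(N-\ell)\le2^\ell\psi_i+\sum_z(1-r_{iz})^{N-\ell}$, where the sum runs over the moves that are not slow. If $\psi_i>0$ then $\rho\le\lambda/N$, so the first term contributes at most $\psi_i(e^{2\lambda w}-1)$ to (4.4). Since $\rho\le r_{iz}$, each other term contributes at most $(1-r_{iz}+\rho w)^N\le e^{-\lambda/2}$.

Sum over $i$ and use Lemma 3. Outside a probability $4\lambda w\Lambda+3\kappa$, at time $N$ all $W_y\le w$ and every blocked item is loose.

For an item $i$ that is loose at time $N$, consider its first later private observation. On the event just described, this observation meets the present set $F_{\alpha(i)}$ with conditional probability at most $w$. Excluding this for all loose items costs at most $w\Lambda$.

The sets $F_y$ decrease with time. An item blocked at a time $M\ge N$ was therefore blocked, and so loose, at time $N$. It has had no private observation since, because the first would have unblocked it. Hence it is still loose. Take $M=\max(N,T_0)$ and apply Lemma 1. Q.E.D.

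**4.5.** The terms $\kappa$ are too large when $\Phi$ is extremely small. For that range we use one of the following conditions.

(A) All $p_i\le\bar p$, where $\bar p<1/2$ is fixed.

(B) $P$ is uniform on $2^X$ and $\alpha$ is not injective.

**Lemma 5.** *Under* (A) *or* (B) *there are $\theta\in(0,1/2]$ and $d\ge1$ such that for all $N$*

$$\sum_{i<j}P(i\text{ and }j\text{ are loose})+P(T_0\le N<T^*)\le n^d\Phi^{1+\theta}.$$

*They depend only on $\bar p$ under* (A)*, and are absolute under* (B).

Proof: Call a family of sets *large* if its probability is at least $(1+\theta)r$. By (3.3) the sample avoids a given large family with probability at most $(1-r)^{(1+\theta)N}\le\Phi^{1+\theta}$. It suffices to show that each event in question forces the sample to avoid one of $n^{O(1)}$ fixed large families.

For two loose items use $P(R_{iy}\cup R_{jz})\ge q_jr_{iy}+r_{jz}\ge3r/2$. For the rest of the proof suppose that $T_0\le N<T^*$.

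*Under* (A), put $\omega=1-\bar p/(1-\bar p)$, $\theta=\omega/3$ and $s=\lceil12/\omega\rceil$. By Lemma 1 some item $i$ is blocked but not loose. Let $y=\alpha(i)$, and let $(i,z)$ be a move that has not been excluded. Then $F_y\ne\emptyset$, and by (3.1) every $j\in F_y$ satisfies

$$r\le r_{jy}\le3p_ju_y.\tag{4.5}$$

Take $F=F_y$ if $|F_y|\le s$, and otherwise let $F$ be a subset of $F_y$ of size $s$. Put $H=P(x\cap F\ne\emptyset)$. The sample avoids the disjoint families

$$\mathcal A_1=\{i\in x,\ x\cap S_z=\emptyset\},\qquad \mathcal A_2=\{x\cap S_y=\emptyset,\ x\cap F\ne\emptyset\},$$

and $P(\mathcal A_2)=u_yH$. There are three cases.

If $F=F_y$, the sample also avoids the sets that are private for $i$ and miss $F$. Together with $\mathcal A_1$ these have probability at least $r_{iz}-(p_i/q_i)u_yH$, and they all contain $i$. Adding $\mathcal A_2$ gives at least $r+\omega u_yH\ge(1+\theta)r$, by (4.5).

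If $H\ge1-\omega/2$, use $P(\mathcal A_1)\ge r_{iz}-(1-\omega)u_y$. Then $P(\mathcal A_1\cup\mathcal A_2)\ge r+\omega u_y/2\ge(1+\theta)r$.

Otherwise $|F|=s$ and $H<1-\omega/2$. With $\sigma=\sum_Fp_j$ we have $e^{-\sigma}\ge1-H>\omega/2$, so

$$H\ge1-e^{-\sigma}\ge\sigma e^{-\sigma}\ge\sigma\omega/2.$$

By (4.5), $P(\mathcal A_2)\ge s\omega r/6\ge2r$.

*Under* (B), we have $u_1\le1/4$ and all $u_y\le1/2$. A move from $S_1$ to label 2 shows that

$$r\le u_1+u_2/2-u_1u_2\le3u_2/2.$$

For $i\in S_y$ and $F$ disjoint from $S_y$, let $\mathcal A(i,F)$ consist of the sets $x$ with $x\cap S_y\subseteq\{i\}$ for which exactly one of $i\in x$ and $x\cap F\ne\emptyset$ holds. Conditioning on all items except $i$ shows that its probability is $u_y$. The same conditioning shows that it meets a family $\mathcal A(j,F')$, with $j\in S_z$ and $z\ne y$, in probability at most $2u_yu_z$. The union therefore has probability at least

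$$g=u_y+u_z-2u_yu_z\ge u_1+u_2-2u_1u_2\ge r+u_2/4\ge7r/6.$$

Lemma 1 gives unresolved items $i\in S_y$ and $j\in S_z$ with $y\ne z$. Let $F$ consist of the items outside $S_y$ with $y$ on their final list, and define $F'$ likewise for $z$. The sample avoids both families, by Step 1 for the sets that miss the fibre and by Step 2 for the private sets.

If $|F|>5$, replace $F$ by five of its members and drop from the resulting family the sets containing $i$. Treat $F'$ in the same way. The sample still avoids both families, and the loss is at most $(u_y+u_z)/32\le g/16$. What remains has probability at least $35r/32$, so we may take $\theta=3/32$. Q.E.D.

## 5. The speed of learning

**5.1.** Put

$$\varepsilon=\varepsilon(N)=\frac{\ln(nN)}{(Nu_2)^{1/4}}.$$

The probability $u_1$, which may be exponentially smaller than $u_2$, does not enter.

**Theorem 1.** (i) *For each $a\ge1$ there are $c,C>0$ such that, for all $n$, all $\alpha$, all frequencies $p_i$ and all $N$ with $\varepsilon\le c$,*

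$$|P(T>N)-\Phi|\le C\varepsilon\Phi+C(nN)^{-a}.\tag{5.1}$$

*The same holds for $T_0$ and $T^*$. Moreover*

$$P\big(T^*>\max(N,T_0)\big)\le C\varepsilon.\tag{5.2}$$

(ii) *Under* (A) *or* (B) *the last term of* (5.1) *can be omitted:*

$$\Big|\frac{P(T>N)}{\Phi}-1\Big|\le C\varepsilon\qquad\text{whenever }\varepsilon\le c,\tag{5.3}$$

*and likewise for $T_0$ and $T^*$. Here $c,C$ depend only on $\bar p$ under* (A)*, and are absolute under* (B).

Proof: Since $\varepsilon=\sqrt\delta$, we have $\delta h^2\le C\varepsilon$.

Suppose first that $\Lambda\le h$. Then $\Lambda\le2h\Phi$ by (3.3). Lemma 2 with $J=X$ and Lemma 4 give (5.1), for all three times, and (5.2).

If $\Lambda>h$, choose $J$ with $h<\sum_J\varphi_j\le h+1$. By Lemma 2,

$$P(T_0\le N)\le e^{-h}+C\delta^2(h+1)^2+2\kappa\le C\delta.\tag{5.4}$$

Also $1-\Phi\le\delta$, so (5.1) follows for all three times.

To get (5.2) in this case, let $N'>N$ be the first time with $\Lambda(N')\le h$, keeping $h$ fixed. Since $L\ge4$, the quantity $\delta$ decreases as the sample size grows beyond $N$. The argument for (5.4), used at time $N'-1$, gives $P(T_0<N')\le C\delta$. Lemma 4 at time $N'$ gives $P(T^*>\max(N',T_0))\le C\delta h^2$. These two bounds imply (5.2).

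For (ii) take $\theta,d$ from Lemma 5. If $\Phi>(nN)^{-(d+1)/\theta}$, apply (i) with $a=1+(d+1)/\theta$. The last term of (5.1) is then at most $C\Phi/N\le C\varepsilon\Phi$.

Otherwise the bound in Lemma 5 is at most $\Phi/N$. By Bonferroni's inequalities all three probabilities then lie within $\Phi/N$ of $\Lambda$. Finally $\Lambda\le2\Phi$ by (3.3), so $0\le\Lambda-\Phi\le\Lambda^2/2\le2\Phi/N$. Q.E.D.

**5.2.** Keeping the problem fixed gives a law of Grenander's form.

**Corollary 1.** *Under* (A) *or* (B)*, as $N\to\infty$,*

$$P(T>N)\sim P(T^*>N)\sim\nu\mu^N,$$

*where $\mu=1-r$ and $\nu$ is the number of distinct families $R_{iy}$ of probability $r$.*

Proof: Two distinct families of probability $r$ have a union of larger probability. Families belonging to different items are distinct, since the only singleton in $R_{iy}$ is $\{i\}$. Bonferroni's inequalities give $\Phi\sim\Lambda\sim\nu\mu^N$, and (5.3) applies. Q.E.D.

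Remark 1. Under (B), if the two largest fibres have sizes $k_1\ge k_2$, then

$$\mu=1-2^{-k_1}-2^{-k_2-1}+2^{-k_1-k_2}.$$

For a bijection under the uniform law, $\Phi\sim n2^{-N}$, while exchanges of two labels contribute a further $\binom n22^{-N}$. Thus (A) cannot be weakened to $\bar p\le1/2$.

Remark 2. The form $\nu\mu^N$ alone holds for any $P$ of full support and any class of competing maps $\beta$. One applies the same Bonferroni argument to the families $\{x:\beta x\ne\alpha x\}$. The content of Corollary 1 is that the $n(m-1)$ moves suffice to find $\mu$ and $\nu$, and that elimination loses nothing.

**5.3.** When the problem grows we get the whole law of $T$.

**Corollary 2.** *Along any sequence of problems with $(r/u_2)\ln^4(n/r)\to0$,*

$$\sup_N\Big|P(T\le N)-\prod_i(1-\varphi_i(N))\Big|\to0,\qquad P(T_0=T=T^*)\to1.$$

Proof: Let $N_0=\lfloor\eta/r\rfloor$, with $\eta\to0$ so slowly that $\varepsilon(N_0)\to0$. For $N\le N_0$ both $P(T_0\le N)$ and $1-\Phi$ are at most $1-(1-r)^{N_0}\le\eta$. For $N\ge N_0$ use (5.1) and $\varepsilon(N)\le\varepsilon(N_0)$. The second claim follows from (5.2) at $N_0$. Q.E.D.

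Remark 3. If all $p_i=p\le1/2$, then $pu_2\le r\le3pu_2$. The hypothesis holds as soon as $p[\ln(n/p)+pk_2]^4\to0$, however large the largest fibre is.

For example, let $\alpha$ be $k$-to-one, with $(1-p)^k=1/2$, $m\le n^{1/6}$ and $n\to\infty$. Then $r\sim3\ln2/(4k)$, and two families $R_{iy},R_{iz}$ have a union of probability $\sim7r/6$. At time $N=\lfloor[\ln(n(m-1))+s]/r\rfloor$ we get $\varphi_i\sim(m-1)(1-r)^N\sim e^{-s}/n$. Hence

$$P\big(rT-\ln(n(m-1))\le s\big)\to\exp(-e^{-s}).$$

In particular $T\sim\frac43k\log_2(nm)$ in probability.

## 6. Equal frequencies

**6.1.** For dense sets, learning may be over before $\varepsilon$ becomes small. The next two results do not involve $\varepsilon$. Let $k_1\ge\dots\ge k_m$ be the fibre sizes, and put $n_y=k_1+\dots+k_y$.

**Theorem 2.** *If all $p_i=p\le1/2$, then for every $\alpha$*

$$\frac\tau5\le ET\le ET^*\le5\tau,\qquad \tau=\max_{2\le y\le m}\frac{\ln n_y}{p(1-p)^{k_y}}.$$

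Proof: Suppose that, for every $y\ge2$, $F_y$ is empty and each item of $S_y$ has a private observation. Then these items are not blocked. Neither are the items of $S_1$, since all their moves are excluded. By Lemma 1, for $N\ge3\tau$,

$$P(T^*>N)\le\sum_{y\ge2}n_ye^{-Npu_y}\le\sum_{y\ge2}y^{1-N/\tau}.$$

Comparison with an integral gives $ET^*\le1+3\tau+\tau\sum_{y\ge2}(y^2\ln y)^{-1}\le5\tau$.

For the lower bound fix $y\ge2$. Consider the moves of the items of $S_1$ to label 2, and of the items of $S_2,\dots,S_y$ to label 1. Each of these $n_y$ moves is refuted by an observation with probability at most $3pu_y$. Any $j$ given ones are refuted together with probability at most $3pu_yp^{j-1}$, by the closure property in 3.2.

Let $H_s=1+\dots+1/s$, with $H_0=0$. For $0\le z\le s$,

$$H_s-H_{s-z}=\sum_{j=1}^s\frac1j\binom zj\Big/\binom sj.\tag{6.1}$$

Indeed, both sides vanish at $z=0$. Raising $z$ by one adds $\sum_j(z)_{j-1}/(s)_j$ to the right side, in falling factorials. This sum is $1/(s-z)$, because $(s-z)(z)_{j-1}/(s)_j$ is the probability that an urn with $s$ balls, $z$ of them white, first gives a non-white ball at draw $j$.

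Let $s$ be the number of our moves still unrefuted, and $z$ the number that the next observation refutes. By (6.1) the expected decrease of $H_s$ is at most $3pu_y\sum_j2^{1-j}/j\le5pu_y$. Since $s=0$ by time $T_0$, summation over time gives $\ln n_y\le H_{n_y}\le5pu_yET_0$. Q.E.D.

Remark 4. Step 1 alone cannot finish before some observation misses $S_1$. Take $P$ uniform, $k_1=n/2$, and all other fibres singletons. Intersection then needs at least $2^{n/2}$ observations on average, while elimination needs at most $20\ln n$. The belief recalled in 2.2.1 therefore fails when one fibre dominates.

**6.2.** Finally we give the many-to-one counterpart of $2\log_2n$. The upper bound uses cycles like the candidate loops of Reisenauer, Smith and Blythe (2013). The lower bound applies the usual counting argument to a small set of atypical labels.

**Theorem 3.** *Let $P$ be uniform and $\alpha$ be $k$-to-one. For all $N$,*

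$$P(T^*>N)\le4n^2(1-2^{-k})^N.\tag{6.2}$$

*If $k\to\infty$ and $\ln k=o(\ln m)$, then $T$ and $T^*$ are both $(1+o(1))\,2^{k+1}\ln n$ in probability.*

Proof: Put $u=2^{-k}$ and $b=n(1-u)^{N/2}$. For (6.2) we may assume $b\le1/2$. Since $r=3u/2-u^2\ge u$, we have $\Lambda\le b^2$.

Suppose that the algorithm fails and no item is loose. For each label $y$ with an unresolved item, Lemma 1 gives an unresolved $j(y)\notin S_y$ with $y$ on its list. The map $y\mapsto\alpha(j(y))$ has a cycle. We obtain $\ell\ge2$ items $j_1,\dots,j_\ell$ in distinct fibres such that no move $(j_s,\alpha(j_{s+1}))$ is excluded, the indices being cyclic.

Sum over the presence or absence of these items. One observation excludes none of the moves with probability $\operatorname{tr}M^\ell$, where

$$M=\frac12\begin{pmatrix}1&1\\1-2u&1\end{pmatrix}.$$

The eigenvalues $(1\pm\sqrt{1-2u})/2$ are non-negative, so $\operatorname{tr}M^\ell\le(\operatorname{tr}M^2)^{\ell/2}=(1-u)^{\ell/2}$. The failure probability is thus at most $b^2+\sum_{\ell\ge2}b^\ell\le4b^2$. This proves (6.2) and the upper half of the last assertion.

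For the lower half fix $0<c<2$, and put $N=\lfloor c2^k\ln m\rfloor$ and $\ell=\lfloor Nu/2\rfloor$. Call a label *thin* if it is absent from exactly $\ell$ images. Labels are thin independently, with probability $\pi=\binom N\ell u^\ell(1-u)^{N-\ell}$. Stirling's formula gives

$$s:=\lfloor m\pi/2\rfloor=m^{1-c(1-\ln2)/2+o(1)}\to\infty.$$

With probability tending to one there are at least $s$ thin labels.

By symmetry we may draw $\alpha$ uniformly from the $k$-to-one maps. Fix a set $Y_0$ of $s$ labels. Condition on the $x(t)$, on the set $\alpha^{-1}(Y_0)$, and on $\alpha$ outside that set. There remain

$$(ks)!/(k!)^s\ge(s!)^k\ge(s/e)^{ks}$$

equally likely maps. Those that make all of $Y_0$ thin produce at most $\binom N\ell^s$ different data, so at most that many are determined by their data. Summing over $Y_0$,

$$P(T\le N)\le o(1)+\Big[m\binom N\ell(e/s)^k\Big]^s.$$

Now $\ln\binom N\ell\le\ell\ln(eN/\ell)=(\frac c2\ln2+o(1))k\ln m$. The logarithm of the bracket is therefore at most $(c/2-1+o(1))k\ln m$, which tends to $-\infty$. Since $\ln m\sim\ln n$, the theorem follows. Q.E.D.

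Remark 5. At $N\sim\frac32\,2^k\ln n$ we have $\Phi\le n^2(1-r)^N\to0$, although $P(T>N)\to1$. So Theorem 1 does need a lower bound on $Nu_2$. In this range the map is hidden by rearrangements of several items, yet elimination is still optimal to first order.

## 7. Consequences for semantic maps

In Grenander's application the items are productions of a grammar, and many of them may have one and the same meaning, such as "no change". Theorem 2 shows that, for independent and equally frequent productions, one such class affects the learning time only through a logarithm. The exponential cost comes from the second largest class.

Our uniform results require independent occurrences, which the productions of a grammar need not have. We leave open the extension to syntax controlled measures, the best power of the logarithm in Theorem 1, and the sharp constant in Theorem 3 for fixed $k\ge2$.

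## References

Aldridge, M., Baldassini, L. and Johnson, O. (2014). Group testing algorithms: bounds and simulations. *IEEE Trans. Inform. Theory* 60; arXiv:1306.6438.

Barak-Pelleg, D. and Berend, D. (2025). On conjectures concerning the labeled coupon collector problem. arXiv:2510.23249.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.

El Alaoui, A., Ramdas, A., Krzakala, F., Zdeborová, L. and Jordan, M. I. (2016). Decoding from pooled data: sharp information-theoretic bounds. arXiv:1611.09981.

Grenander, U. (1981). *Regular Structures: Lectures in Pattern Theory, Volume III*, Chapter 9. Springer.

Reisenauer, R., Smith, K. and Blythe, R. A. (2013). Stochastic dynamics of lexicon learning in an uncertain and nonuniform world. *Phys. Rev. Lett.* 110; arXiv:1302.5526.

Rényi, A. (1961). On random generating elements of a finite Boolean algebra. *Acta Sci. Math. (Szeged)* 22, 75–81.

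Scarlett, J. and Cevher, V. (2017). Phase transitions in the pooled data problem. arXiv:1710.06766.

Siskind, J. M. (1996). A computational study of cross-situational techniques for learning word-to-meaning mappings. *Cognition* 61.

Tan, A., Limor, O., Bar-Lev, D., Gabrys, R., Yakhini, Z. and Siegel, P. H. (2025). The labeled coupon collector problem. arXiv:2507.15231.

Tan, A., Bar-Lev, D., Gabrys, R., Yakhini, Z. and Siegel, P. H. (2026). The minimum number of samples in the labeled coupon collector problem. arXiv:2610.32251.
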